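# Output Size Alone Gives the Transductive Rademacher Bound for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Esser, Vankadara and Ghoshdastidar (2021) bound the transductive Rademacher complexity of graph convolutional networks by removing one layer at a time, and deduce a generalisation error bound. We give a shorter proof. The complexity bound follows from the triangle inequality, with no cancellation between the random signs, and the generalisation bound follows from a short coupling, with a smaller constant.

The published inequality is false for some parameter values, so it cannot be proved exactly as stated. We prove a corrected form for all parameter values, and this form also removes a factor $2^K\sqrt{\ln n}$ for $K$ layers and $n$ nodes. We recover the published inequality unchanged under an explicit condition. For symmetric diffusion operators and the standard sign distribution, this condition is optimal up to a factor of 8 among conditions that do not involve the number of labels.

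## 1 Introduction

A graph neural network (GNN) for node classification is trained and tested on the same graph. It sees every feature vector but only some of the labels, and its prediction at one node depends on the features of others. Guarantees for such a network therefore belong to transductive learning, in which the only randomness is the choice of labelled nodes. This paper asks how much machinery one of the best-known guarantees of this kind needs.

**Transductive Rademacher complexity.** El-Yaniv and Pechyony (2009) introduced the transductive Rademacher complexity (TRC) and showed that it controls the gap between test and training error. Their proof combines a concentration inequality with a lengthy symmetrisation argument. For training and test sets of equal size, Tolstikhin et al. (2015) compare the random split with independent signs through a coupling. We use their coupling idea for arbitrary sizes.

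**Learning-theoretic bounds for GNNs.** Oono and Suzuki (2020) applied TRC to multi-scale GNNs. Our subject is Theorem 1 of Esser et al. (2021), which treats deep graph convolutional networks. Its proof combines two propositions on single layers with five lemmas, covering scaling, sums, convex hulls, contraction and finite classes. The theorem is restated by Lv et al. (2023) and in the surveys of Vasileiou et al. (2025) and Ayday et al. (2026). We know of no other proof and no earlier correction.

**Bounds through the size of the representations.** Layerwise bounds on node representations are standard auxiliary steps in PAC-Bayes and stability analyses (Liao et al., 2021; Cong et al., 2021). The closest work to ours is Martirosyan et al. (2026). They bound the Gaussian complexity of spectral GNNs, under spectral-norm constraints, by the Frobenius norm of the output. The idea of bounding a complexity by the output size is therefore not new. Our observation is that a node-by-node version, combined with the sparsity of the transductive signs, already gives the theorem of Esser et al.

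**Contributions and paper structure.**

1) In Section 2.2 we give the complexity bound and the generalisation bound. The former is proved by one induction and uses no property of Rademacher averages beyond their definition.

2) In Section 2.3 we derive the published inequality, in corrected form in general and unchanged under an explicit condition. Counterexamples show that a correction is unavoidable.

3) In Section 3 we apply the same estimate to planted models.

4) In Section 4 we add a second short argument, which is needed only if the signs are taken denser than the generalisation bound requires.

Section 5 concludes. The proofs are in the appendix, and Appendix B alone contains the whole proof of the main theorem.

## 2 Statistical Framework and Main Result

### 2.1 Framework for Transductive Learning

**Transductive learning.** Fix $n\ge2$ nodes with feature matrix $X\in\mathbb R^{n\times d}$ and labels $y_i\in\{\pm1\}$. The training set $T$ is a uniformly random $m$-subset of $[n]$, where $1\le m<n$. Put

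$$u=n-m,\qquad Q=\frac1m+\frac1u,\qquad p_0=\frac{mu}{n^2},\qquad\text{so that}\qquad Qp_0=\frac1n .$$

For a vector of predictions $h\in\mathbb R^n$, the training and test errors are

$$\widehat{\mathcal L}_m(h)=\frac1m\sum_{i\in T}\ell(h_i,y_i),\qquad \mathcal L_u(h)=\frac1u\sum_{i\notin T}\ell(h_i,y_i).$$

The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. Esser et al. leave the loss unspecified, and Appendix D shows that some such assumption is needed.

**Definition 1 (TRC; El-Yaniv and Pechyony, 2009).** Let $p\in[0,1/2]$, and let $\sigma_1,\dots,\sigma_n$ be independent with $\mathbb P(\sigma_i=1)=\mathbb P(\sigma_i=-1)=p$ and $\mathbb P(\sigma_i=0)=1-2p$. For $\mathcal V\subseteq\mathbb R^n$,

$$\mathfrak R_p(\mathcal V)=Q\,\mathbb E\sup_{v\in\mathcal V}\sigma^\top v .$$

The standard choice, and the one in the risk bound of El-Yaniv and Pechyony, is $p=p_0$.

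**Formal setup of GNNs.** Let $S\in\mathbb R^{n\times n}$ be any diffusion operator, and let $\phi$ be an $L$-Lipschitz activation applied entrywise. For widths $d_0=d,d_1,\dots,d_K=1$, the network computes

$$H_0=X,\qquad H_k=\phi\big(\mathbf 1b_k^\top+SH_{k-1}W_k\big)\quad(1\le k\le K),\qquad h=H_K\in\mathbb R^n. \tag{1}$$

The usual operators are $S_{\rm loop}=A+I$ and $S_{\rm nor}=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices. Both are symmetric.

The statement of Esser et al. constrains the row sums of $W_k$, whereas their proof uses the column sums. We treat both classes of outputs at once, attaching a vector norm to each.

| Class | Constraint on each $W_k$ | Constraint on each $b_k$ | Norm $\lVert\cdot\rVert$ |
|---|---|---|---|
| $\mathcal H^{\rm row}$ | absolute row sums at most $\omega$ | $\lVert b_k\rVert_1\le\beta$ | $\ell_1$ |
| $\mathcal H^{\rm col}$ | absolute column sums at most $\omega$ | $\lVert b_k\rVert_\infty\le\beta$ | $\ell_\infty$ |

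In both cases $\|b_k\|\le\beta$, and $\|zW_k\|\le\omega\|z\|$ for every row vector $z$. We abbreviate

$$\lambda=L\omega,\qquad s=\|S\|_\infty,\qquad M=\|SX\|_{2\to\infty},\qquad a=L\beta+\max_{1\le k\le K}\|\phi(\mathbf 0_{d_k})\| .$$

As in Esser et al., $\|S\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a column. If $\phi(0)=0$, as for ReLU, then $a=L\beta$.

### 2.2 Generalisation Error Bound using the Size of the Outputs

**Theorem 1 (Generalisation error bound for GNNs using TRC).** *Let $\mathcal H$ be either class. Let $\theta=1$ for $\mathcal H^{\rm col}$ and $\theta=d$ for $\mathcal H^{\rm row}$. If $S$ is symmetric, one may instead take $\theta=d/\sqrt n$ for either class. Then, for every $p\in[0,1/2]$,*

$$\mathfrak R_p(\mathcal H)\le\frac{2p}{p_0}\left(a\sum_{k=0}^{K-1}(\lambda s)^k+\theta\,\lambda^Ks^{K-1}M\right). \tag{2}$$

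*Moreover, for $p\ge p_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies*

$$\mathcal L_u(h)-\widehat{\mathcal L}_m(h)\le\mathfrak R_p(\mathcal H)+Q\sqrt{\min\{m,u\}}+0.79\sqrt{Q\ln(1/\delta)} . \tag{3}$$

To prove (2), we find one vector $v$ with $|h_i|\le v_i$ for every network and every node. Then $\sigma^\top h\le\sum_i|\sigma_i|v_i$. Since $Qp_0=1/n$, the TRC at $p_0$ is at most twice the average entry of $v$.

### 2.3 Relation to the Published Bound

Inequality (3) is the second half of the published theorem. That theorem has constants $c_4<5.05$ and $c_5<0.8$, and we obtain $c_4=1$ and $c_5=0.79$.

For the first half, define

$$B(\kappa)=\frac{2a\,n^2}{mu}\sum_{k=0}^{K-1}(2\lambda s)^k+\kappa\,2^K\sqrt{2\ln n}\;\lambda^Ks^{K-1}M .$$

After substituting their constants $c_1=2L\beta$, $c_2=2\lambda$ and $c_3=\lambda\sqrt{2/d}$, the claim of Esser et al. reads

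$$\mathfrak R_p(\mathcal H)\le B\big(\lambda s/\sqrt d\big),\qquad\text{with $L\beta$ in place of $a$.} \tag{P}$$

**Corollary 1 (Recovering the published bound).** *Let $\mathcal H$ and $\theta$ be as in Theorem 1.*

*(a) Corrected form. For all $S,X,\phi,\beta,\omega$ and all depths and widths, $\mathfrak R_{p_0}(\mathcal H)\le B(\theta)$. In particular, $\mathfrak R_{p_0}(\mathcal H^{\rm col})\le B(1)$.*

*(b) Unchanged form. If $\phi(0)=0$, then (P) holds whenever*

$$2(p/p_0)^2\,\theta^2d\le4^K(\lambda s)^2\ln n .$$

*In particular, for symmetric $S$ and $p=p_0$, it holds for both classes and every $m$ whenever*

$$2d^3\le4^K(\lambda s)^2\,n\ln n. \tag{4}$$

Both usual operators have $s\ge1$. So for fixed $d$ and $\lambda>0$, condition (4) holds on every sufficiently large graph. The next result shows that (P) does need a condition.

**Proposition 1 (The corrections are necessary).** *Let $p\ge p_0$ and $\lambda,s>0$.*

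*(a) There is an example with symmetric $S$, linear $\phi$ and $\beta=0$ in which (P) fails for $\mathcal H^{\rm row}$ whenever*

$$Qd^3>4^{K+1}(\lambda s)^2\,n\ln n. \tag{5}$$

*It fails for $\mathcal H^{\rm col}$ under the same condition with $d$ in place of $d^3$.*

*(b) If $\phi(0)\ne0$, the right side of (P) can vanish while the TRC is positive.*

*(c) For $p=1/2$ and non-symmetric $S$, the TRC of either class can exceed $B(1)$ by an arbitrarily large factor, even when $d=1$.*

**Sharpness.** At $m=1$ we have $Q>1$, so (5) holds as soon as (4) is violated by a factor of 8. In the same example, (2) for $\mathcal H^{\rm row}$ at $p=p_0$ is attained up to a factor $2\sqrt2$.

**Failure at ordinary sizes.** Take the example with $n=500$, $m=100$, $d=200$ and $K=\lambda=s=1$. The TRC of $\mathcal H^{\rm row}$ exceeds $15$, while the right side of (P) is below $12$.

**What the bound measures.** Our proof applies equally to the whole box $\prod_i[-v_i,v_i]$. The corrected bound therefore measures how large the outputs can be, and does not use the sharing of weights between nodes. This is consistent with the fact that the right side of (P) does not tend to zero as more labels are revealed, since $n^2/(mu)\ge4$.

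## 3 Generalisation under Planted Models

Esser et al. go on to average their bound over a planted model. The features are $x_i\sim\mathcal N(z_i\mu,\tau^2I)$ with $z_i\in\{\pm1\}$. Independently, the graph is drawn from a two-community stochastic block model, with edge probability $q_1$ within communities and $q_2\le q_1$ between them. Our node-by-node estimate is linear in the sizes of the features, so the average can be taken directly.

**Corollary 2 (Expected TRC under the planted model).** *Fix $K$. Let $\varrho=1$ for $S_{\rm nor}$. For $S_{\rm loop}$, let $\varrho=nq_1$ and assume $nq_1\ge(\ln n)^2$. Then, as $n\to\infty$,*

$$\mathbb E\,\mathfrak R_{p_0}(\mathcal H^{\rm col})\le(2+o(1))\left(a\sum_{k=0}^{K-1}(\lambda\varrho)^k+(\lambda\varrho)^K\Big(\|\mu\|_\infty+\tau\sqrt{2\ln(2d)}\Big)\right).$$

**Role of normalisation.** As in Theorem 2 of Esser et al., each layer costs a factor $nq_1$ with self loops. With degree normalisation, our bound holds for every graph and has no $o(1)$ term. It involves neither $q_1/q_2$ nor the alignment between features and communities.

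## 4 Influence of the Sign Density $p$

The generalisation bound is strongest at $p=p_0$, so Theorem 1 is all that it needs. However, Esser et al. leave $p$ unspecified, and (2) grows with $p$. By Proposition 1(c), the bound $B(1)$ cannot hold for all $p$ and all $S$. A bound uniform in $p$ does hold with the spectral norm.

**Theorem 2 (TRC for every sign density).** *Let $\rho=\|S\|_2$. For every $p\in[0,1/2]$,*

$$\mathfrak R_p(\mathcal H^{\rm col})\le Q\left(a\sqrt n\sum_{k=0}^{K-1}(2\lambda\rho)^k+\lambda(2\lambda\rho)^{K-1}M\sqrt{\pi\ln(2d)}\right). \tag{6}$$

*In particular, if $S$ is symmetric and $n\ge\max\{3,2d\}$, then $\mathfrak R_p(\mathcal H^{\rm col})\le B(1)$ for every $p$.*

**Comparison with the published recursion.** The proof is the classical layer-by-layer argument (Bartlett and Mendelson, 2002). Like Martirosyan et al. (2026), we first pass to Gaussian variables. One comparison inequality then handles both $\phi$ and $S$. This replaces the step in Proposition 2 of Esser et al. that charges a factor $\|S\|_\infty$ for multiplication by $S$. The example in Proposition 1(c) shows that this step fails for general $S$.

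Bound (6) also keeps the factor $Q$ in the feature term. That factor appears in their first-layer estimate but not in their theorem.

## 5 Conclusion

Once corrected, the TRC bound of Esser et al. follows from a bound on the size of the network's outputs. The statement as printed is false. We have proved a corrected version in general, and the printed version under the condition of Corollary 1(b).

That condition is sharp, up to a constant, in the worst case over $m$. We do not determine the exact range of validity of (P) for each individual $m$ and $p$. We also leave open whether $\mathcal H^{\rm row}$ satisfies a width-free analogue of Theorem 2.

## References

- N. Ayday, M. Sabanayagam and D. Ghoshdastidar (2026). Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452.
- P. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
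- W. Cong, M. Ramezani and M. Mahdavi (2021). On provable benefits of depth in training graph convolutional networks. *NeurIPS*. arXiv:2110.15174.
- R. El-Yaniv and D. Pechyony (2009). Transductive Rademacher complexity and its applications. *JAIR* 35. arXiv:1401.3441.
- P. M. Esser, L. C. Vankadara and D. Ghoshdastidar (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*. arXiv:2112.03968.
- R. Liao, R. Urtasun and R. Zemel (2021). A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*. arXiv:2012.07690.
- S. Lv, G. Wen, S. Liu, L. Wei and M. Li (2023). Robust graph structure learning with the alignment of features and adjacency matrix. arXiv:2307.02126.
- V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo and F. D. Malliaros (2026). Generalization bounds for spectral GNNs via Fourier domain analysis. *AISTATS*. arXiv:2604.00918.
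- R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- K. Oono and T. Suzuki (2020). Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. *NeurIPS*. arXiv:2006.08550.
- I. Tolstikhin, N. Zhivotovskiy and G. Blanchard (2015). Permutational Rademacher complexity: a new complexity measure for transductive learning. arXiv:1505.02910.
- A. Vasileiou, S. Jegelka, R. Levie and C. Morris (2025). Survey on generalization theory for graph neural networks. arXiv:2503.15650.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A Notation and Cited Results

Inequalities between vectors are entrywise, and $|S|$ is the matrix with entries $|S_{ij}|$. For a bounded set $\mathcal V\subset\mathbb R^n$, let $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\gamma^\top v$, where $\gamma$ is a standard Gaussian vector.

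We cite three standard facts. The proof of (2) uses none of them, and the proof of (3) uses only the first.

**(F1) Bounded differences without replacement** (El-Yaniv and Pechyony, 2009, Lemma 2). Suppose that $f(T)$ changes by at most $c$ when one element of $T$ is exchanged for one outside $T$. Then, for $\varepsilon>0$,

$$\mathbb P\big(f(T)-\mathbb Ef(T)\ge\varepsilon\big)\le\exp\left(-\frac{2\varepsilon^2(n-1/2)}{mu\,c^2}\Big(1-\frac1{2\max\{m,u\}}\Big)\right).$$

**(F2) Gaussian maxima.** If $G_1,\dots,G_d$ are centred Gaussian variables with variances at most $\tau^2$, then $\mathbb E\max_j|G_j|\le\tau\sqrt{2\ln(2d)}$.

**(F3) Gaussian comparison.** If $F:\mathbb R^n\to\mathbb R^n$ is $C$-Lipschitz in the Euclidean norm, then $w(F(\mathcal V))\le Cw(\mathcal V)$. This is the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) for the processes $\gamma^\top F(v)$ and $C\gamma^\top v$.

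## B Proof of Theorem 1: Generalisation Error Bound for GNNs using TRC

### B.1 Bound on the TRC

For a matrix $H$ with $n$ rows, let $r(H)\in\mathbb R^n$ list the norms $\|\cdot\|$ of its rows. We have $\|\phi(z)\|\le\|\phi(\mathbf 0)\|+L\|z\|$ and $\|zW_k\|\le\omega\|z\|$. With the triangle inequality and (1), this gives

$$r(H_k)\le a\mathbf 1+\lambda\,r(SH_{k-1}),\qquad r(SH)\le|S|\,r(H).$$

By induction, every $h\in\mathcal H$ satisfies $|h|=r(H_K)\le v$, where

$$v=a\sum_{k=0}^{K-1}\lambda^k|S|^k\mathbf 1+\lambda^K|S|^{K-1}r(SX).$$

The vector $v$ does not depend on the trainable parameters. Since $\mathbb E|\sigma_i|=2p$ and $Q=1/(np_0)$,

$$\mathfrak R_p(\mathcal H)\le Q\sum_{i=1}^n\mathbb E|\sigma_i|\,v_i=\frac{2p}{p_0}\cdot\frac{\mathbf 1^\top v}{n}. \tag{7}$$

Multiplication by $|S|$ increases the largest entry of a nonnegative vector by a factor of at most $s$. Every entry of $SX$ has absolute value at most $M$. Hence the entries of $r(SX)$ are at most $M$ for $\mathcal H^{\rm col}$ and at most $dM$ for $\mathcal H^{\rm row}$. This gives (2) with $\theta=1$ and $\theta=d$ respectively.

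If $S$ is symmetric, then also $\mathbf 1^\top|S|\le s\mathbf 1^\top$. By Cauchy–Schwarz in each column, $\mathbf 1^\top r(SX)\le\sum_{i,j}|(SX)_{ij}|\le d\sqrt n\,M$. This gives (2) with $\theta=d/\sqrt n$. $\square$

### B.2 Bound on the Generalisation Error

Write $\ell_i(h)=\ell(h_i,y_i)$. The largest gap is

$$\Psi(T)=\sup_{h\in\mathcal H}\big(\mathcal L_u(h)-\widehat{\mathcal L}_m(h)\big)=Q\sup_{h\in\mathcal H}\sum_i\Big(\frac mn-\mathbf 1\{i\in T\}\Big)\ell_i(h).$$

**Coupling.** Let $\xi_1,\dots,\xi_n,\xi_1',\dots,\xi_n'$ be independent Bernoulli$(m/n)$ variables, and let $N=\sum_i\xi_i$. Turn $\{i:\xi_i=1\}$ into an $m$-set $T$ by adding or deleting $|N-m|$ uniformly chosen elements. By symmetry, $T$ is uniform.

Replacing $\mathbf 1\{i\in T\}$ by $\xi_i$ changes the sum by at most $|N-m|$, and

$$\mathbb E|N-m|\le\sqrt{\operatorname{Var}N}=\sqrt{mu/n}\le\sqrt{\min\{m,u\}}.$$

Writing $m/n=\mathbb E\xi_i'$ and applying Jensen's inequality, we obtain

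$$\mathbb E\Psi\le Q\,\mathbb E\sup_h\sum_i(\xi_i'-\xi_i)\,\ell_i(h)+Q\sqrt{\min\{m,u\}} .$$

The variables $\sigma_i=\xi_i'-\xi_i$ have exactly the law in Definition 1 with $p=p_0$.

**Removing the loss.** We use the usual contraction argument (Meir and Zhang, 2003) to replace $\ell_i(h)$ by $h_i$, one index at a time. Nothing changes when $\sigma_i=0$. Condition on $\sigma_i\ne0$ and on the other signs, and let $G(h)$ be the sum of the other terms. The conditional expectation of the supremum is

$$\tfrac12\sup_{h,h'}\big[G(h)+G(h')+\ell_i(h)-\ell_i(h')\big]\le\tfrac12\sup_{h,h'}\big[G(h)+G(h')+|h_i-h_i'|\big].$$

By symmetry in $h$ and $h'$, the absolute value can be dropped. What remains is the conditional expectation with $h_i$ in place of $\ell_i(h)$. Hence

$$\mathbb E\Psi\le\mathfrak R_{p_0}(\mathcal H)+Q\sqrt{\min\{m,u\}} .$$

**Concentration.** One exchange changes $\Psi$ by at most $Q$. For $n\ge7$ we have $\max\{m,u\}\ge4$, so (F1) and $muQ=n$ give

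$$\mathbb P(\Psi-\mathbb E\Psi\ge\varepsilon)\le\exp\Big(-\frac{2\varepsilon^2}{Q}\cdot\frac{13}{14}\cdot\frac78\Big)=\exp\Big(-\frac{13\varepsilon^2}{8Q}\Big).$$

Since $\sqrt{8/13}<0.79$, this proves (3) at $p=p_0$. For $n\le6$, inequality (3) is trivial, because $\mathfrak R_p\ge0$ and $Q\sqrt{\min\{m,u\}}>1\ge\Psi$.

Finally, let $\tilde\sigma$ have parameter $p\ge p_0$. Keep each coordinate independently with probability $p_0/p$, and set it to zero otherwise. The result $\sigma$ has parameter $p_0$, and $\mathbb E[\tilde\sigma\mid\sigma]=\sigma$. Jensen's inequality gives $\mathfrak R_{p_0}\le\mathfrak R_p$. $\square$

## C Proof of Corollary 1: Recovering the Published Bound

Since $2p/p_0\le n^2/(mu)$, the first term of (2) is at most the first term of $B(\kappa)$. The second term of (2) is at most the second term of $B(\kappa)$ whenever

$$2(p/p_0)\,\theta\le\kappa\,2^K\sqrt{2\ln n}.$$

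For $p=p_0$ and $\kappa=\theta$ this always holds, since $K\ge1$ and $2\ln n>1$. For $\kappa=\lambda s/\sqrt d$, squaring gives the condition in (b). Taking $p=p_0$ and $\theta=d/\sqrt n$ gives (4). $\square$

## D Proof of Proposition 1: The Corrections Are Necessary

Let $Z$ be a sum of some of the $\sigma_i$, with variance $V\ge1$. Then $\mathbb EZ^4\le V+3V^2\le4V^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives $\mathbb E|Z|\ge\sqrt V/2$. For the sum of all $n$ signs, $V=2pn\ge2/Q\ge1$. Therefore

$$\mathfrak R_p(\{\pm\mathbf 1\})\ge\sqrt{Q/2}. \tag{8}$$

**(a)** Take $\phi(t)=Lt$, $\beta=0$, and let $X$ be the all-ones matrix. Let $S$ be any symmetric nonnegative matrix with $S\mathbf 1=s\mathbf 1$, such as $sI$ or a usual operator on a regular graph. Then $M=s\sqrt n$, and the right side of (P) equals

$$\frac{\lambda s}{\sqrt d}\,2^K\sqrt{2n\ln n}\,(\lambda s)^K .$$

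For $k\ge2$, let the only nonzero entry of $W_k$ be $(W_k)_{11}=\omega$. Let the first column of $W_1$ be $\pm\omega\mathbf 1_d$ and its other columns zero. This shows that $\pm d(\lambda s)^K\mathbf 1\in\mathcal H^{\rm row}$. By (8),

$$\mathfrak R_p(\mathcal H^{\rm row})\ge d(\lambda s)^K\sqrt{Q/2},$$

which exceeds the right side of (P) under (5). For $\mathcal H^{\rm col}$, take $\pm\omega e_1$ as the first column of $W_1$. This gives the same lower bound without the factor $d$.

**(b)** Take $\phi(t)=1+t$, $S=I$, $X=0$, $\beta=0$, $K=2$, and all widths equal to 1. The outputs are $(1+t)\mathbf 1$ with $|t|\le\omega$. By (8), the TRC is at least $\omega\sqrt{Q/2}$, while the right side of (P) is zero.

**(c)** Let $n\ge3$. Put $S_{21}=1$ and $S_{i2}=1$ for $i\ge3$, with all other entries zero. Take $X=e_1$, $\phi(t)=t$, $\omega=1$, $\beta=0$, $K=2$, $m=1$, and all widths equal to 1. Then $SX=e_2$ and $s=M=1$, so $B(1)=4\sqrt{2\ln n}$. Both classes contain $\pm S^2X=\pm\sum_{i\ge3}e_i$. Their TRC at $p=1/2$ is therefore at least $\sqrt{n-2}/2$. $\square$

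**Note on the loss.** Take $S=X=I$, $K=1$, $\phi(t)=t$ and $\beta=0$. For every $\omega>0$, the signs of the outputs realise all labellings, so the largest gap in 0–1 loss is 1. Yet the TRC tends to zero with $\omega$. Thus (3) cannot hold for the 0–1 loss of $\operatorname{sign}h$ when $m$ and $u$ are large. The same scaling shows that (P) must be read for real-valued outputs, as it is in the published proof.

## E Proof of Corollary 2: Expected TRC under the Planted Model

Let $\nu=\|\mu\|_\infty+\tau\sqrt{2\ln(2d)}$ and $\rho=\|S\|_2$. Both operators are nonnegative, so $r(SX)\le S\,r(X)$. By (F2), $\mathbb E\,r(X)\le\nu\mathbf 1$. Also $\mathbf 1^\top S^k\mathbf 1\le n\rho^k$. Averaging (7) over $X$ gives

$$\mathbb E_X\,\mathfrak R_{p_0}(\mathcal H^{\rm col})\le2a\sum_{k=0}^{K-1}(\lambda\rho)^k+2(\lambda\rho)^K\nu .$$

**Case 1: Degree normalised.** The matrix $S_{\rm nor}$ is symmetric and similar to a stochastic matrix, so $\rho=1$.

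**Case 2: Self loop.** Here $\rho\le1+d_{\max}\le n$, where $d_{\max}$ is the largest degree. Each degree is a sum of independent Bernoulli variables and has mean at most $nq_1$. Let $\varepsilon=(\ln n)^{-1/4}$. By the Chernoff bound, each degree exceeds $(1+\varepsilon)nq_1$ with probability at most $e^{-\varepsilon^2nq_1/3}\le e^{-(\ln n)^{3/2}/3}$. A union bound gives, for $k\le K$,

$$\mathbb E\rho^k\le\big(1+(1+\varepsilon)nq_1\big)^k+n^{k+1}e^{-(\ln n)^{3/2}/3}=(1+o(1))(nq_1)^k.\qquad\square$$

## F Proof of Theorem 2: TRC for Every Sign Density

Realise $\sigma_i$ as $\operatorname{sign}(\gamma_i)$ times an independent Bernoulli$(2p)$ variable. Then $\mathbb E[\gamma\mid\sigma]=\sqrt{2/\pi}\,\sigma$, so Jensen's inequality gives

$$\mathfrak R_p(\mathcal V)\le Q\sqrt{\pi/2}\;w(\mathcal V).$$

Let $\mathcal F_k$ be the set of all columns of $H_k$, over all admissible parameters, so that $\mathcal F_K=\mathcal H^{\rm col}$. Define

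$$\mathcal C_k=S(\mathcal F_k\cup-\mathcal F_k),\qquad g=\mathbb E|\gamma^\top\mathbf 1|=\sqrt{2n/\pi},\qquad t_k=w(\mathcal F_k)+|\phi(0)|\,g .$$

By (F2), $w(\mathcal C_0)\le M\sqrt{2\ln(2d)}$.

Let $k\ge1$. Every element of $\mathcal F_k$ has the form $\phi(b\mathbf 1+\omega c)$, with $|b|\le\beta$ and $c$ in the convex hull of $\mathcal C_{k-1}$. A linear function has the same supremum on a set as on its convex hull. So (F3), applied to $\phi$, gives

$$t_k\le ag+\lambda\,w(\mathcal C_{k-1}).$$

Zero parameters show that $f_0=\phi(0)\mathbf 1$ lies in $\mathcal F_k$. Hence both suprema on the right below are nonnegative, and

$$\sup_{f\in\mathcal F_k}|\gamma^\top f|\le|\gamma^\top f_0|+\sup_{f\in\mathcal F_k}\gamma^\top(f-f_0)+\sup_{f\in\mathcal F_k}(-\gamma)^\top(f-f_0).$$

The right side has expectation at most $2t_k$. So (F3), applied to $S$, gives $w(\mathcal C_k)\le2\rho\,t_k$. Iterating the two inequalities,

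$$w(\mathcal F_K)\le t_K\le ag\sum_{k=0}^{K-1}(2\lambda\rho)^k+\lambda(2\lambda\rho)^{K-1}M\sqrt{2\ln(2d)} .$$

Multiplying by $Q\sqrt{\pi/2}$ yields (6).

If $S$ is symmetric, then $\rho\le s$. If also $n\ge\max\{3,2d\}$, then $Q\le3/2$, and so $Q\sqrt{\pi\ln(2d)}\le2\sqrt{2\ln n}$. Finally, $Q\sqrt n\le n^2/(mu)$. Each term of (6) is therefore at most the corresponding term of $B(1)$. $\square$
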